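# Smoothness of Critical Clearing Time at a Change of Instability Mechanism in Differential-Algebraic Power System Models

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a differential-algebraic equation (DAE) model of a power system, a fault cleared too late can cause loss of synchronism or voltage collapse at the singular surface. Sensitivities of the critical clearing time (CCT) are known for each mechanism separately. We ask how smooth the CCT is at a parameter value $p=0$ where one mechanism gives way to the other. We consider post-fault critical trajectories that meet the singular surface at a fold point, under stated transversality conditions and assumptions on the trajectory leaving that point. The answer depends on the sign of one scalar $\nu$, which is nonnegative in lossless models of energy form. For a pseudo-saddle contact and at least three dynamic states, the CCT has a corner if $\nu<0$, a $p/\log(1/p)$ singularity if $\nu=0$, and a power law with exponent above one if $\nu>0$. At a singularity induced bifurcation with $\nu>0$ and stable finite eigenvalues, it has derivatives of all orders in any dimension. The hypotheses are verified for a published one machine example whose smoothness had been observed numerically. Removing the load damping from that example produces an explicit third order singularity.

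## I. Introduction

Power systems with static nonlinear loads are modeled by DAEs whose algebraic part can become singular. The stability boundary of such a model contains stable manifolds of unstable equilibrium points (UEP), as well as trajectories that end on the singular surface [1]. The former are associated with loss of synchronism and the latter with voltage collapse. A preventive control action can move a given fault from one kind of boundary to the other, so it matters whether a CCT sensitivity remains meaningful across the change.

Sharma et al. [2] derived the CCT sensitivity when a UEP controls stability. Mishra et al. [3] treated clearing directly on the singular surface, and Mishra [4] added post-fault trajectories that end at pseudo-saddles and semi-saddles. More recently, Li, Yao and Gan [5] gave a method for computing a controlling pseudo-saddle. Each of these computations assumes a fixed mechanism. The local dynamics when an equilibrium crosses the singular surface, called a singularity induced bifurcation (SIB), are studied in [6]–[8], without reference to the CCT.

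Our question comes from an observation in [4, Sec. V-B]. In a one machine model the mechanism changes at an SIB, yet the computed CCT curve looks smooth. The explanation offered there is that the stable manifold of the pseudo-saddle turns into that of the UEP. To our knowledge, it has not been determined how smooth such transitions are, or which feature of a model makes them smooth. We show that the relevant feature is the sign of a trace at the point of contact. The invariant manifold theory we use is classical [9]–[11], and our saddle passage estimate is of the type developed by Shilnikov and Deng [12].

Section II introduces the model and the trace. The main theorems are derived in Section III, and their computational consequences are noted in Section IV. Section V analyzes three test systems.

## II. System Model and Contact with the Singular Surface

### A. DAE Dynamics and CCT

The post-fault system is
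$$\dot x=f(x,y,p),\qquad 0=g(x,y,p), \tag{1}$$
with $x\in\mathbb R^n$, $n\ge2$, $y\in\mathbb R^m$ and $p\in\mathbb R$. The functions are $C^\infty$, and $[g_x\ g_y]$ has full rank on $\Gamma=\{g=0\}$. Let $\Delta=\det g_y$, and let $S=\Gamma\cap\{\Delta=0\}$ be the singular surface. On $\Delta>0$, system (1) has the same orbits as the regularized vector field [1]
$$Z=\big(\Delta f,\ -\operatorname{adj}(g_y)g_xf\big). \tag{2}$$
A prime on a state variable denotes differentiation along $Z$.

Fix a hyperbolic stable equilibrium point (SEP) in $\Delta>0$. Its stability region $\mathcal A_p$ consists of the points whose orbits stay in $\Delta>0$ and converge to it. This condition is open jointly in the point and $p$.

Let $q(\tau,p)\in\Gamma$ be the state just after clearing the fault at time $\tau$. The CCT is
$$T(p)=\inf\{\tau\ge0:\ q(\tau,p)\notin\mathcal A_p\}.$$
We assume that $\tau_0=T(0)\in(0,\infty)$, and that $q$ is smooth with $\Delta>0$ near $[0,\tau_0]\times\{0\}$. The orbit of $q(\tau_0,0)$ is the *base critical trajectory*.

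By compactness, for each $\eta>0$ we have $T(p)>\tau_0-\eta$ when $p$ is small. It therefore suffices to decide stability for $(\tau,p)$ near $(\tau_0,0)$. We write $p_+=\max(p,0)$.

### B. Fold Points and the Trace

A point $e\in S$ is a *fold* if $\ker g_y$ is spanned by one vector $v$ and $\Delta_yv\ne0$. The projection of $T_e\Gamma$ to $x$-space then has kernel spanned by $(0,v)$. Hence $z=\Delta$ and a suitable vector $u$ of $n-1$ components of $x$ are local coordinates on $\Gamma$. Centering them at $e$, we can write (2) as
$$u'=zF(u,z,p),\qquad z'=h(u,z,p). \tag{3}$$

Throughout Section III, the base critical trajectory stays in $\Delta>0$ until it reaches, or tends to, a fold $e$. Then $e$ is an equilibrium of $Z$. Otherwise $Z$ would be transverse to $S$, and slightly earlier clearing would also end on $S$.

The linearization of (3) at $e$ has $n-2$ zero eigenvalues and two more, with sum $\nu=h_z$ and product $-\mu$, where $\mu=h_uF$. There are three possibilities.

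- If $\mu>0$, then $e$ is a *pseudo-saddle*, with eigenvalues $\lambda>0>-\sigma$ and $\nu=\lambda-\sigma$.
- If $\mu=0$, we call the contact *degenerate*. This includes the SIB, where $f(e)=0$.
- The case $\mu<0$ cannot occur if $\nu\neq0$. The manifold of equilibria $\{z=h=0\}$ would either repel all nearby orbits or attract the neighbors of the base critical trajectory.

Since $g$ is a first integral of (2), $DZ(e)$ maps into $T_e\Gamma$. Thus $\nu$ equals the divergence of (2) at $e$. Jacobi's formula for $\Delta_x$ and the Piola identity cancel all terms containing second derivatives of $g$, which leaves
$$\boxed{\nu=-\operatorname{tr}\big(\operatorname{adj}(g_y)\,g_xf_y\big)} \tag{4}$$

### C. Sign of the Trace in Lossless Systems

Standard lossless models with an energy function $W$ (see [13]) can be put in the *energy form*
$$f=(J-R)\nabla_xW,\qquad g=\nabla_yW. \tag{5}$$
Here $J$ is constant and skew, $R$ is constant and positive semidefinite, and $W_{yy}$ is positive definite on the sheet of $\Gamma\setminus S$ containing the SEP. At $e$ we have $\operatorname{adj}(g_y)=c\,vv^\top$ with $c>0$. Therefore
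$$\nu=c\,(W_{xy}v)^\top R\,(W_{xy}v)\ge0. \tag{6}$$
Load damping acts on the angles and can make $\nu$ positive. If $g$ involves only angles and $y$, and $R$ acts only on speeds, then $\nu=0$.

## III. CCT Smoothness Derivation

### A. Overview

Append $p'=0$ to (3). If $\mu>0$, or if $\mu=0<\nu$, there is exactly one positive eigenvalue, and we use the following standard facts [9]–[11].

1. For each finite $k$ there is a local $C^k$ center-stable hypersurface $W^{cs}$ containing all forward orbits that stay near $e$.
2. If $\mu>0$, straightening the stable and unstable fibers of the manifold of equilibria gives the normal form (7) below, with any prescribed finite smoothness.
3. If $\mu=0<\nu$, there is a local $C^1$ projection onto $W^{cs}$ along the strong unstable fibers, and it commutes with the flow.

In both cases, let $\gamma$ be the branch of the strong unstable manifold of $e$ that enters $\Delta>0$. Extend $W^{cs}$ backward along the base critical trajectory, and assume the following.

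**(T)** The vector $\partial_\tau q(\tau_0,0)$ is transverse to $W^{cs}$.

Equivalently, the sensitivity of the regularized trajectory to $\tau$ grows exponentially, so (T) does not depend on the choice of $W^{cs}$. The implicit function theorem gives a $C^k$ function $T_c$ with $T_c(0)=\tau_0$ and $q(T_c(p),p)\in W^{cs}$. The task is to compare $T$ with $T_c$.

The table summarizes the results. Each entry requires the assumptions of its subsection, and the first two rows give the order of $T_c-T$ for $p>0$.

| Contact | $\nu>0$ | $\nu=0$ | $\nu<0$ |
|---|---|---|---|
| Pseudo-saddle, $n\ge3$ | $p^{\lambda/\sigma}$, differentiable | $p/\log(1/p)$, differentiable | $p$, corner |
| Pseudo-saddle, $n=2$ | $p^{\lambda/\sigma}$, differentiable | $p$, corner | $p^{\lambda/\sigma}$, infinite slope |
| Degenerate | Taylor expansion to all orders | Differentiable for finite time contact in swing-type models | Not classified; $p_+^{3/2}$ can occur |

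### B. Passage Through a Pseudo-Saddle

Let $\mu>0$. The mechanism changes when the orbit leaving the pseudo-saddle runs into a UEP. We assume the following.

**(U)** The branch $\gamma$ stays in $\Delta>0$ and converges to a hyperbolic type-1 UEP with $\Delta>0$. For small $p$, the part of $\mathcal A_p$ in a fixed neighborhood of this UEP is one open side of its local stable manifold.

After a positive time change, the normal form is
$$a'=a,\qquad b'=-\rho(a,b,c)\,b,\qquad c'=ab\,k(a,b,c). \tag{7}$$
Here $\rho(0)=\rho_0=\sigma/\lambda$, and $c\in\mathbb R^{n-1}$ has $p$ as one component. Both eigenvectors $(F,\lambda)$ and $(F,-\sigma)$ are transverse to $S$. We can therefore choose signs and scales so that, for $|a|,|b|\le1$ and small $c$,
$$\rho\ge\rho_0/2,\qquad \Delta=a\Delta_1+b\Delta_2,\qquad \Delta_1,\Delta_2>0.$$
The base critical trajectory is the positive $b$-axis, and $\gamma$ is the positive $a$-axis.

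*Entry.* A nearby trajectory meets $b=1$ at a point $(\delta,1,c_{\rm in})$. By (T),
$$\delta=(\delta_1+o(1))(T_c(p)-\tau),\qquad c_{\rm in}=\delta c_\delta+pc_p+o(|\delta|+|p|),$$
where $\delta_1\neq0$ and $c_\delta,c_p$ are constant vectors.

If $\delta=0$, the trajectory ends on $S$. Otherwise it reaches $|a|=1$ at time $L=\log(1/|\delta|)$. Put $\kappa=\min(1,\rho_0/2)$. For $0\le s\le L$,
$$b(s)\le e^{-\kappa s},\qquad |ab|\le|\delta|^\kappa,\qquad |c(s)-c_{\rm in}|\le CL|\delta|^\kappa. \tag{8}$$
If $\delta<0$, the exit point has $\Delta<0$. So every $\delta\le0$ is unstable. Since clearing before $\tau_0$ is stable at $p=0$, it follows that $\delta_1>0$.

*Exit.* We claim that for $\delta>0$ the exit point satisfies
$$(b(L),c(L))=p\,(0,c_p)+\omega(\delta)\,d+o(|p|+\omega(\delta)), \tag{9}$$
where $d$ is a constant vector and
$$\omega(\delta)=\begin{cases}\delta^{\rho_0},& n=2\text{ or }\rho_0<1,\\ \delta\log(1/\delta),& n\ge3,\ \rho_0=1,\\ \delta,& n\ge3,\ \rho_0>1.\end{cases}$$

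Fix $N>2/\kappa$. If $\delta<|p|^N$, then $L\delta^\kappa=o(|p|)$, and (9) follows from (8).

If $\delta\ge|p|^N$, then $L\max_s|c(s)|\to0$. Write $b(s)=e^{-\rho_0s}E(s)$. We have
$$\Big|\frac{d}{ds}\log E\Big|=|\rho-\rho_0|\le C\big(e^{s-L}+e^{-\kappa s}+|c|\big),$$
so $E$ is bounded above and away from zero. For fixed $s_1$, the orbit converges to the base critical trajectory on $[0,s_1]$ and to $\gamma$ on $[L-s_1,L]$. The variation of $\log E$ between these intervals is $O(e^{-\kappa s_1})+o(1)$. Hence $E(s)$ has a positive limit in each of three regimes: $s$ fixed, $L-s$ fixed, and $\min(s,L-s)\to\infty$. Call the last limit $E_*$.

In particular, $b(L)=(B+o(1))\delta^{\rho_0}$ with $B>0$. For $n=2$ we have $c=p$, and this proves (9). For $n\ge3$ we also use
$$c(L)-c_{\rm in}=\delta\int_0^Le^{(1-\rho_0)s}Ek\,ds=\delta^{\rho_0}\int_0^Le^{-(1-\rho_0)(L-s)}Ek\,ds. \tag{10}$$
By dominated convergence, the first integral has a limit if $\rho_0>1$, and the second has a limit if $\rho_0<1$. If $\rho_0=1$, the integral is $(E_*k(0)+o(1))L$. This proves (9).

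*Threshold.* By (U), the stable points near $\gamma$ on the section $a=1$ form a set $\{G(b,c)>0\}$. Here $G$ is a $C^1$ defining function for the stable manifold of the UEP. Put $\alpha=DG(0)(0,c_p)$ and $K=DG(0)d$, and assume the following.

**(N)** $\alpha\neq0$ and $K\neq0$.

The first condition says that $p$ breaks the connection to the UEP at nonzero speed. The second says that $d$ is transverse to its stable manifold. At the exit point,
$$G=\alpha p+K\omega(\delta)+o(|p|+\omega(\delta)).$$
Stability before $\tau_0$ at $p=0$ forces $K>0$. Orient $p$ so that $\alpha<0$.

For $p\le0$, every small $\delta>0$ is stable. For $p>0$ and fixed $\varepsilon\in(0,1)$, we have $G>0$ when $\omega(\delta)\ge(1+\varepsilon)|\alpha|p/K$, and $G<0$ when $\omega(\delta)\le(1-\varepsilon)|\alpha|p/K$, provided $\delta$ and $p$ are small. Inverting $\omega$ gives the result.

**Theorem 1.** *Let $e$ be a pseudo-saddle, assume (T), (U) and (N), and orient $p$ so that $\alpha<0$. For small $p\le0$, the critical trajectory ends at a pseudo-saddle and $T=T_c$. For small $p>0$, it converges to the UEP, and there is a constant $C>0$ such that, as $p\downarrow0$,*
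$$\boxed{T(p)=T_c(p)-(C+o(1))\times\begin{cases}p^{\lambda/\sigma},& n=2\text{ or }\nu>0,\\ p/\log(1/p),& n\ge3,\ \nu=0,\\ p,& n\ge3,\ \nu<0.\end{cases}} \tag{11}$$

The condition $K\ne0$ is automatic for $n=2$. For $n\ge3$ it requires $d\ne0$, which always holds if $\nu>0$ because $B>0$. If $\nu<0$, the $c$-component of $d$ is $c_\delta$ plus an integral along the base critical trajectory. It vanishes only for exceptional directions $\partial_\tau q$.

If $\nu=0$, then $d\neq0$ exactly when $f_yv$ is not a multiple of $f$ at $e$. To see this, fix $p=0$ and differentiate the function $Zc$ at $e$ once along each eigenvector $(\pm F/\lambda,1)$. By (7), the result is a nonzero multiple of $k(0)$. By (3) it equals $2c_uF_z$, since the terms containing $D^2c$ cancel, and $\ker c_u$ is spanned by $F$. Finally, $F$ and $F_z$ are, up to a factor, the $u$-components of $f$ and $f_yv$. Both vectors lie in the projection of $T_e\Gamma$, on which $u$ is a coordinate system.

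### C. Degenerate Contact with Positive Trace

Let $\mu=0<\nu$. Assume (T) and the following recovery condition.

**(R)** $\gamma\subset\mathcal A_0$.

The derivation shows that $\gamma$ is a limit of stable trajectories in any case. Thus (R) only excludes the additional coincidence that $\gamma$ lies on the stability boundary.

Since $\mu=0$, the covector $dh$ is a left eigenvector for $\nu$. Hence $W^{cs}$ is tangent to $\ker dh$ and is a graph $z=\zeta(u,p)$. Put $w=z-\zeta$, and let $c$ be the projection to $W^{cs}$ along the fibers. In these coordinates,
$$c'=Z_c(c),\qquad w'=\Lambda(c,w)\,w, \tag{12}$$
where $\Lambda(0)=\nu$ and $DZ_c(0)$ is nilpotent. Work in a neighborhood where $\nu/2\le\Lambda\le2\nu$.

On $z=0$ we have $u'=0$, and therefore $z'=w'=\Lambda w$. So *an orbit with $w>0$ cannot reach $S$ from $\Delta>0$ inside this neighborhood.*

Fix a small $\eta>0$. The point $(c,w)=(0,\eta)$ lies on $\gamma$, and $(0,-\eta)$ has $\Delta<0$. Consequently, if an orbit starts in $\Delta>0$ and reaches $|w|=\eta$ with $c$ sufficiently small, it is stable exactly when $w>0$. It remains to control $c$.

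*General degenerate contact.* Fix $N\geq1$, take $W^{cs}$ of class $C^{N+1}$, and choose $0<\varepsilon<\nu/(2N+2)$. By nilpotency, there are a norm and a ball around $0$ in which orbits of $Z_c$ separate at rate at most $\varepsilon$.

Fix a time after which the base critical trajectory stays in half this ball. Let $\delta$ be the value of $w$ on a nearby trajectory at that time. By (T), $\delta=(\delta_1+o(1))(T_c(p)-\tau)$ with $\delta_1\ne0$.

The time needed to reach $|w|=\eta$ tends to infinity as $\delta\to0$, and it is at most $(2/\nu)\log(\eta/|\delta|)$. Until then,
$$|c-c_{\rm base}|\le C(|p|+|\delta|)\,|\delta|^{-2\varepsilon/\nu}.$$
This tends to zero when $|\delta|\ge|p|^{N+1}$. Also $c_{\rm base}\to0$ along the base critical trajectory. In this range, stability is therefore decided by the sign of $\delta$. Taking $p=0$ shows that $\delta_1>0$, and so $T=T_c+O(|p|^{N+1})$.

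*SIB.* Suppose also that $f(e)=0$. The flow on $W^{cs}$ is $u'=\zeta\tilde F$, where $\tilde F=F(u,\zeta(u,p),p)$ and
$$\tilde F_u(0)=F_u-F_zh_u/\nu. \tag{13}$$
The eigenvalues of (13) are the $n-1$ eigenvalues that remain finite at the SIB. Suppose that they have negative real parts.

Points of $W^{cs}$ with $\zeta=0$ are equilibria. Thus $\zeta>0$ is invariant, and its orbits are positive time changes of orbits of $\tilde F$. The projections of the trajectories under study start in this set, because the base critical trajectory lies in it.

Every sufficiently small ellipsoid of a quadratic Lyapunov function for (13) is forward invariant under $\tilde F$ when $p$ is small. So $c$ stays as small as required for all time, with no restriction on $\delta$. Orbits with $\delta=0$ remain near $e$ and are unstable. Hence $T=T_c$ near $0$.

**Theorem 2.** *Let $\mu=0<\nu$, and assume (T) and (R). For each $N$ there is a polynomial $P_N$ such that, on both sides of $p=0$,*
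$$\boxed{T(p)=P_N(p)+O(|p|^{N+1}).} \tag{14}$$
*If also $f(e)=0$ and (13) is Hurwitz, then for every $k$ the function $T$ is $C^k$ on a neighborhood of $0$.*

### D. Contact in Swing-Type Models

Call (1) *swing-type* if $x=(x^a,x^b)$, the constraint does not involve $x^b$, and $\dot x^a$ does not involve $y$. Then $g_xf_y=0$, so $\nu=0$. At a degenerate contact all eigenvalues vanish, and a different argument is needed. We assume that the base critical trajectory reaches $e$ at a finite physical time, labeled $t=0$.

By Lyapunov–Schmidt reduction and the Morse lemma, the sheet $\Delta>0$ is locally $y=Y(x^a,p,\sqrt r)$, $r>0$. Here $Y$ and $r=r(x^a,p)$ are smooth, and $r_{x^a}\ne0$. The derivative $\dot r$ is a smooth function of $(x,p)$, and $\ddot r=V(x,p,\sqrt r)$ with $V$ smooth. Let $\beta$ be the derivative of $V$ in its last argument at $e$. We assume $\beta>0$.

This holds for lossless swing equations $M\ddot\theta+D\dot\theta=-\nabla_\theta W$, $\nabla_yW=0$, with $M$ and $W_{yy}$ positive definite. Take $v$ to be the derivative of $Y$ in its last argument, and put $b=W_{\theta y}v$. Positivity of $W_{yy}$ and the fold condition give $W_{yyy}[v,v,v]>0$. Expanding $v^\top\nabla_yW=0$ gives $b^\top=-\frac12W_{yyy}[v,v,v]\,r_\theta$. Hence $\beta=-r_\theta M^{-1}b>0$.

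*An invariant cone.* Since $\beta\ne0$, we can use coordinates $X=(r,\dot r,c)$ on $(x,p)$-space, with $p$ included in $c$. Consider two solutions whose $r$-components are $r,\tilde r\ge0$, and let $(\xi,\chi,\psi)$ be their difference. After scaling $c$ and shrinking the neighborhood, the mean value theorem gives
$$\dot\xi=\chi,\qquad |\dot\chi-\Pi\xi|\le C(|\chi|+|\psi|),\qquad |\dot\psi|\le\tfrac14\Pi|\xi|+C(|\chi|+|\psi|), \tag{15}$$
wherever $r+\tilde r>0$. The coefficient satisfies $\Pi\ge\beta/(2\sqrt r+2\sqrt{\tilde r})$. Solutions of the variational equation obey the same bounds with $\tilde r=r$.

Put $L=5C$ and shrink the neighborhood until $\Pi>3CL$. Then the cone
$$\mathcal C=\{\xi>0,\ \chi>0,\ |\psi|<\chi+L\xi\}$$
is forward invariant. Indeed, $\xi$ increases inside it, and $\dot\chi\ge(\Pi-CL)\xi>0$ on the face $\chi=0$. On the face $|\psi|=\chi+L\xi$,
$$\frac{d}{dt}(\chi+L\xi-|\psi|)\ge(\tfrac34\Pi-2CL)\xi+(L-4C)\chi>0.$$

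Velocities are bounded, so we can fix $t_0>0$ such that all solutions considered stay in the neighborhood for $|t|\le t_0$. A *continuation* is a solution on $[0,t_0]$ that starts at $e$ and has $r\ge0$. One exists, by the Arzelà–Ascoli theorem applied to stable trajectories with $\tau\uparrow\tau_0$. Joining it to the base critical trajectory gives a nonnegative $C^2$ function $r(t)$ with $r(0)=0$. Hence $r=O(t^2)$.

*A separating hyperplane.* Let $\mathcal U$ be the set of vectors at time $-t_0$ whose variational solutions enter $\mathcal C$ before time $0$. It is an open convex cone, disjoint from $-\mathcal U$. For a vector in $\mathcal C$ we have $\int_{-t_0}^0\Pi|\xi|\,dt=\infty$, because $\xi$ increases and $r=O(t^2)$.

Now take a vector outside $\mathcal U\cup-\mathcal U$, and put $j=\chi\operatorname{sgn}\xi$. Then $j\le|\psi|$ for all $t<0$. Thus $Q=2|\psi|-j$ satisfies $Q\ge\max(|\chi|,|\psi|)$ almost everywhere. Kato's inequality states that $\frac{d^2}{dt^2}|\xi|\ge\ddot\xi\operatorname{sgn}\xi$ in distributions. Together with (15), it gives
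$$\dot Q\le-\tfrac12\Pi|\xi|+6CQ.$$
Hence $\int_{-t_0}^0\Pi|\xi|\,dt<\infty$.

The vectors for which this integral is finite form a proper linear subspace. So $\mathcal U\cup-\mathcal U$ is dense. By convex separation, $\mathcal U$ is an open half-space $\{\ell>0\}$ for some linear functional $\ell$.

*Threshold.* Let $X(\tau,p)$ be the state at time $-t_0$, measured at a fixed delay after clearing. In place of (T), assume $\ell(X_\tau)\ne0$. Let $(\tau,p)\to(\tau_0,0)$ along a limiting direction on which $\ell\circ DX\neq0$.

If the value is negative, the base solution minus the perturbed one lies in $\mathcal C$ at some fixed negative time. The perturbed $r$ then stays below the base value, so it vanishes before $t=0$. The trajectory is unstable.

If the value is positive, the perturbed solution minus any continued base solution lies in $\mathcal C$ from a fixed negative time until $t_0$. It therefore avoids $S$. Each subsequential limit is a continuation whose difference from every other continuation lies in $\overline{\mathcal C}$. Since $\overline{\mathcal C}\cap-\overline{\mathcal C}=\{0\}$, this *maximal continuation* is unique. If it enters $\mathcal A_0$, the perturbed trajectories are stable.

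Taking $p=0$ shows that $\ell(X_\tau)<0$. Compactness of the set of directions now gives the result.

**Theorem 3.** *Suppose the base critical trajectory of a swing-type model reaches a fold with $\beta>0$ in finite time. Assume that $\ell(X_\tau)\neq0$ and that the maximal continuation enters $\mathcal A_0$. Then, however degenerate the contact is, $T$ is differentiable at $0$ and*
$$\boxed{\frac{dT}{dp}(0)=-\frac{\ell(X_p)}{\ell(X_\tau)}.} \tag{16}$$

## IV. Notes on Computational Aspects

Formula (4) needs only the Jacobians at the point of contact, which a trajectory sensitivity calculation already uses.

Under Theorem 1, $T<T_c$ after the transition. Continuing to follow the pseudo-saddle therefore overestimates the CCT.

The case $\nu=0$, $n\ge3$ deserves care because it includes multimachine swing equations. The two one-sided sensitivities agree, but a difference quotient with step $p>0$ has an error of order $1/\log(1/p)$. Halving that error asymptotically requires squaring the step, so a computed curve can appear to have a corner where none exists.

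## V. Results

### A. Case 1: One Machine with Load Damping

With the data of [4, Sec. V-B], namely $E=M=D_g=1$, $X=0.5$ and $Q_l=0.1$, the model is
$$\dot x_1=x_2+\frac{P_m-P_e}{D_l},\qquad \dot x_2=P_m-P_e-x_2,\qquad y\cos x_1=y^2+0.05, \tag{17}$$
where $P_e=2y\sin x_1$. The fault starts at the SEP and sets $P_e=0$. Put $p=P_m-0.4$. The model has the form (5) with
$$W=\tfrac12x_2^2-P_mx_1-2y\cos x_1+y^2+0.1\log y.$$

The operating sheet is the high voltage branch over $|x_1|<\bar x=\arccos\sqrt{0.2}$, and its boundary consists of folds. On it,
$$P_e^2-0.16=4(y^2-0.05)(0.85-y^2).$$
Thus $P_e$ is odd in $x_1$. On $[0,\bar x]$ it rises to $\sqrt{0.8}<0.9$ and then falls to $0.4$.

On the sheet, $W=x_2^2/2+U(x_1)$ with $dU/dx_1=P_e-P_m$. At $p=0$, the potential $U$ decreases up to the SEP, increases from there to $\bar x$, and satisfies $U(-\bar x)>U(\bar x)$.

Take $D_l=1$, as in [4]. We verify the hypotheses of Theorem 2 at $p=0$.

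*Contact.* The sustained fault reaches $\bar x$ with $x_2>0$, and clearing just before then leads to $S$. So $q(\tau_0,0)$ is regular, with $x_2>0$ and $P_e>0$.

The base critical trajectory is a limit of stable ones, so it cannot cross $S$ transversally. It also stays in the invariant strip $-0.5\le x_2\le1.3$. Since $\dot W=-x_2^2-(P_m-P_e)^2$, LaSalle's principle for $Z$ shows that it tends to an equilibrium on $S$. These equilibria are $(\bar x,0)$ and $(-\bar x,-0.8)$, and the second is outside the strip. Hence $e=(\bar x,0)$ and $f(e)=0$.

*Eigenvalues.* Formula (6) gives $\nu>0$. On $\ker dh$ we have $\dot x_1=0$ to first order, so $\dot x_2=-2x_2$. Thus (13) equals $-2$.

*Condition (T).* The determinant of the fault-on and post-fault velocities at clearing is $-2x_2P_e\ne0$.

*Condition (R).* Along $\gamma$ we have $W<U(\bar x)$. So $\gamma$ stays away from $S$ in forward time and converges to the SEP.

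**Corollary 4.** *For (17) with $D_l=1$, the CCT has derivatives of all orders at $P_m=0.4$.*

### B. Case 2: One Machine Without Load Damping

Now set $1/D_l=0$, so that $\nu=0$. Put $r=\bar x-x_1$ and
$$\varphi(r)=P_e-0.4=0.8\sqrt r+O(r).$$
The potential barrier is at $r_p=0$ for $p\le0$. For $p>0$ it is at the UEP, where $r_p=p^2/0.64+O(p^3)$.

*The separatrix.* Consider a trajectory that comes to rest at the barrier. Its kinetic energy $\mathcal K=x_2^2/2$ solves
$$\mathcal K_r=\varphi-p+\sqrt{2\mathcal K},\qquad \mathcal K(r_p)=0. \tag{18}$$
A solution exists by Peano's theorem. Between the barrier and the SEP we have $\varphi>p$, so the solution is increasing there, and $dx_2/dr=1+(\varphi-p)/x_2$.

The last equation shows that the speed deficit of any slower trajectory grows as it approaches the barrier. Such a trajectory stops short, with energy below the barrier, and converges to the SEP. Hence $T(p)$ is the first zero of $x_2^2/2-\mathcal K(r,p)$ along the fault-on trajectory. At any such zero, the time derivative of this expression is $x_2P_e>0$.

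*Outer expansion.* Let $\mathcal K_0=\mathcal K(\cdot,0)$. Then $\mathcal K_0=\int_0^r\varphi+O(r^{7/4})$, which is of exact order $r^{3/2}$. Define $\mathcal K_1,\mathcal K_2,\mathcal K_3$ by expanding (18) formally in $p$, with $\mathcal K_j(0)=0$.

Each $\mathcal K_j$ solves a linear equation with the integrable coefficient $(2\mathcal K_0)^{-1/2}$. The forcing terms are successively $-1$, $O(r^{-1/4})$ and $O(r^{-3/4})$. Therefore
$$\mathcal K_1=-r+O(r^{5/4}),\qquad \mathcal K_2=O(r^{3/4}),\qquad \mathcal K_3=O(r^{1/4}).$$

Put $\hat{\mathcal K}=\sum_{j=0}^3p^j\mathcal K_j$ and $r_1=Lp^2$, with $L$ large and fixed. For $r\ge r_1$ we have $p^j\mathcal K_j/\mathcal K_0=O((|p|/\sqrt r)^j)$. Thus $\hat{\mathcal K}\ge\mathcal K_0/2$, and $\hat{\mathcal K}$ satisfies the differential equation in (18) with residual $O(p^4r^{-5/4})$.

*Matching.* Monotonicity gives $\mathcal K(r_1)\le C|p|^3+r_1\sqrt{2\mathcal K(r_1)}$, so $\mathcal K(r_1)=O(|p|^3)$. The square root term in (18) therefore contributes $O(|p|^{7/2})$ up to $r_1$. For $\mathcal D=\mathcal K-\hat{\mathcal K}$, this yields
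$$\mathcal D(r_1)=-\int_0^{r_p}(\varphi-p)\,dr+O(|p|^{7/2})=\tfrac{25}{48}p_+^3+O(|p|^{7/2}).$$

Beyond $r_1$,
$$\mathcal D_r=\frac{2\mathcal D}{\sqrt{2\mathcal K}+\sqrt{2\hat{\mathcal K}}}+O(p^4r^{-5/4}).$$
The coefficient is $O(r^{-3/4})$, and the forcing integrates to $O(|p|^{7/2})$. Hence $\mathcal D=O(|p|^3)$. This in turn shows that the coefficient equals $(2\mathcal K_0)^{-1/2}+O(|p|r^{-5/4})$.

Its integral from $r_1$ to $r$ is therefore $t_*(r)+O(|p|^{1/2})$, where $t_*(r)=\int_0^r(2\mathcal K_0)^{-1/2}$ is the travel time to $S$ at $p=0$. So
$$\mathcal D=\tfrac{25}{48}e^{t_*(r)}p_+^3+O(|p|^{7/2})$$
uniformly near the clearing point. Since $\hat{\mathcal K}$ is smooth there, solving for the simple zero gives the result.

**Theorem 5.** *For (17) without load damping, there is a polynomial $P_3$ of degree at most three such that*
$$\boxed{T(p)=P_3(p)+\frac{25\,e^{t_*}}{48\,x_2P_e}\,p_+^3+O(|p|^{7/2}),} \tag{19}$$
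*where $x_2$, $P_e$ and $t_*$ are evaluated at the post-fault state $q(\tau_0,0)$. In particular, $T$ has a second order Taylor expansion at $P_m=0.4$ but no third order one.*

The constraint and the equilibria are the same in Cases 1 and 2, and in both the pseudo-saddle gives way to the UEP. The smoothness to all orders in Case 1 is thus due to load damping.

### C. Case 3: Negative Trace

A fast voltage regulator can make $\nu$ negative. In the one machine model, let the internal emf $E$ be a state with $\partial\dot E/\partial y=-k_E$, and take $g=(y^2-Ey\cos x_1)/X+Q_l$. Then (4) gives
$$\nu=\frac yX\left(\frac{E^2\sin^2x_1}{XD_l}-k_E\cos x_1\right),$$
which is negative for large $k_E$.

To show that an SIB with $\nu<0$ need not give a smooth CCT, we use a polynomial system. Put $\zeta=a+b-p$ and consider
$$\dot a=a(1-a),\qquad \dot b=-2b,\qquad \dot r=\zeta-y+y\,(a-a^2-2b),\qquad 0=\tfrac12y^2-r.$$
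The SEP is $(a,b,y)=(1,0,1-p)$. For $p<0$, the point $(0,0,-p)$ is a type-1 UEP. It reaches $S$ at $p=0$, where $\nu=-1$.

Let the fault start at the SEP, with $\dot a=-1$, $\dot b=1$ and $\dot r=0$. The relation $y=\zeta$ holds during and after the fault. Clearing at $\tau$ is therefore stable exactly when $a_0=1-\tau>0$ and $a(t)+\tau e^{-2t}>p$ for all $t\ge0$. This gives $T=1$ for $p\le0$.

For $p>0$, the second condition can fail only while $a(t)\le p$. In that range $a(t)=a_0e^t(1+O(p))$ and $\tau=1+O(p)$. Hence
$$1-T(p)=(1+O(p))\max_{t\ge0}e^{-t}(p-e^{-2t})=(2+O(p))\,(p/3)^{3/2}.$$
This CCT has no second order Taylor expansion at the SIB.

## VI. Conclusions and Future Work

We studied the CCT where loss of synchronism gives way to post-fault voltage collapse at a fold of the constraint surface. Under the stated assumptions, a pseudo-saddle transition with at least three dynamic states produces a corner exactly when the trace (4) is negative. This cannot happen in lossless models of the form (5). With a positive trace, degenerate transitions are invisible at every order of the Taylor expansion. For the one machine example of [4], this proves the observed smoothness and identifies load damping as its cause.

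The results do not cover semi-saddle contacts or clearing directly on the singular surface. Degenerate contacts with $\nu=0$ were treated only for swing-type models and finite contact time, and those with $\nu<0$ only by example. Classifying the remaining cases and evaluating $\nu$ on large systems with voltage regulators are left for future work.
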